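# Projection-Based Sufficient Dimension Reduction in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of the projection-based inverse conditional mean independence (ICMI) and inverse conditional variance independence (ICVI) matrices of Liu, Zhang and Li (2026). Both sum an angle over all triples of $n$ responses in $\mathbb R^q$, and both have been regarded as cubic in $n$. We show that the cubic cost can be avoided for every data set, without changing the statistics. The underlying matrix of angle sums can be evaluated to inverse polynomial accuracy in time $n^{2+o(1)}$ when $q=o(\log n)$. For all $q\le n$, a randomized algorithm evaluates it in time $O(n^{\omega+\varepsilon})$, where $\omega<2.372$ is the exponent of matrix multiplication. Conversely, evaluating it is as hard as multiplying matrices. The main tool is a decomposition of all triangles of a Euclidean point set into blocks of comparable area, with nearly quadratic total size. The results also apply to projection covariance and to projection-averaged Cramér–von Mises statistics.

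## 1 Introduction

Sufficient dimension reduction replaces a predictor $\mathbf X\in\mathbb R^p$ by a few linear combinations $\boldsymbol\Gamma^\top\mathbf X$ such that a response $\mathbf Y\in\mathbb R^q$ is independent of $\mathbf X$ given $\boldsymbol\Gamma^\top\mathbf X$. Inverse regression methods estimate these combinations from the eigenvectors of a candidate matrix. Examples are sliced inverse regression (Li, 1991), cumulative slicing (Zhu et al., 2010) and projective resampling (Li et al., 2008).

Liu et al. (2026) extended cumulative slicing to multivariate responses by averaging over all projections of $\mathbf Y$. With $\mathbf Z_i=\mathbf X_i-\overline{\mathbf X}$, their sample ICMI matrix is

$$
\widehat{\boldsymbol\Lambda}_{\rm PR}=-\frac1{n^3}\sum_{i,j=1}^nA_{ij}\mathbf Z_i\mathbf Z_j^\top,\qquad
A_{ij}=\sum_{k=1}^n\operatorname{ang}(\mathbf Y_i-\mathbf Y_k,\mathbf Y_j-\mathbf Y_k). \tag{1}
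$$

Here $\operatorname{ang}\in[0,\pi]$ is the angle between two vectors, taken to be zero if either vanishes. We call $\mathbf A=(A_{ij})$ the *angle matrix*. The estimator needs no bandwidth and no moments of $\mathbf Y$, but it is slow. At $n=800$, Liu et al. report about 3 seconds, against 0.005 seconds for their kernel estimators, and they ascribe the gap to cubic versus quadratic complexity. We ask whether the third factor of $n$ is intrinsic.

The same sums occur in the model checks of Escanciano (2006) and García-Portugués et al. (2014), in projection correlation (Zhu et al., 2017), and in the two-sample test of Kim et al. (2020). Two ways around the cubic cost are in use. One samples projection directions, as in Li et al. (2008), so that each further correct digit multiplies the work by one hundred. The other changes the weighting measure to obtain a different statistic of quadratic cost (Zhang and Zhu, 2024). Our aim differs from both: we keep the statistic, and we require a cost polynomial in the number of correct digits. We know of no earlier subcubic bound of this kind for the angle matrix in any dimension $q\ge2$.

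For data and output with $O(\log n)$ digits, we obtain the following bounds.

| Response dimension | Time for $\mathbf A$ | Limit on improvement |
|---|---|---|
| $q=2$ | $O(n^2\log n)$ arithmetic operations | $\mathbf A$ has $n^2$ entries |
| $q=o(\log n)$ | $n^{2+o(1)}$ | $\mathbf A$ has $n^2$ entries |
| any $q\le n$ | $O(n^{\omega+\varepsilon})$ | $\mathbf A$ encodes matrix multiplication |

The last row is the main result. It is known that $\omega<2.372$ (Alman et al., 2025), and a recent preprint gives $\omega\le9/4$ (OpenAI, 2026). Our proofs do not depend on the value of $\omega$.

Section 2 sets up the problem. Section 3 treats responses of low dimension, and Section 4 treats arbitrary dimension and gives the converse results. Section 5 covers the ICVI matrix and related statistics. Section 6 discusses limitations, and the Appendix contains the proofs.

## 2 Angle matrix

Angles do not change under rescaling, so fixed-point data may be taken to be integers. We assume the following throughout.

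**Condition 1.** We have $n\ge3$, and all data entries are integers of absolute value less than $2^L$, where $L\ge\log_2(nq)$ is an integer.

No distributional assumption is made. Ties and exactly or nearly collinear responses are allowed. To *compute* a matrix means to output each entry with error at most $2^{-L}$. Time is counted in bit operations on a random access machine, so it includes the cost of any extra working precision. The letter $C$ denotes absolute constants.

Let $\theta_{ijk}=\operatorname{ang}(\mathbf Y_j-\mathbf Y_i,\mathbf Y_k-\mathbf Y_i)$ be the angle at $\mathbf Y_i$. Let $D_{ij}=\|\mathbf Y_i-\mathbf Y_j\|^2$, and let $S_{ijk}$ be twice the area of the triangle $\mathbf Y_i\mathbf Y_j\mathbf Y_k$. A triple $(i,j,k)$ is *proper* if its three points are distinct. For a proper triple,

$$
\cos\theta_{ijk}=\frac{D_{ij}+D_{ik}-D_{jk}}{2\sqrt{D_{ij}D_{ik}}},\qquad
\sin^2\theta_{ijk}=\frac{S_{ijk}^2}{D_{ij}D_{ik}}. \tag{2}
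$$

Since $S_{ijk}^2$ is an integer and $D_{ij}\le2^{4L}$, a nonzero value of $\sin^2\theta_{ijk}$ is at least $2^{-8L}$.

In (1), the vertex of the angle moves with the summation index. It can be held fixed instead. Define $B_{ij}=\sum_k\theta_{ijk}$.

**Proposition 1.** *If $\mathbf Y_i=\mathbf Y_j$, then $A_{ij}=0$. Otherwise,*

$$
A_{ij}=\pi\,\#\{k:\mathbf Y_k\ne\mathbf Y_i,\ \mathbf Y_k\ne\mathbf Y_j\}-B_{ij}-B_{ji}.
$$

It therefore suffices to compute $\mathbf B=(B_{ij})$.

## 3 Angle matrix via kernel summation

Row $i$ of $\mathbf B$ consists of sums of geodesic distances between the directions in which the other responses are seen from $\mathbf Y_i$. For a bivariate response, these directions lie on a circle and can be sorted.

**Proposition 2.** *If $q=2$, then $\mathbf A$ is obtained exactly from $n^2$ evaluations of the arctangent and $O(n^2\log n)$ arithmetic operations and comparisons.*

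For larger $q$, each row can be handled by the ideas of the fast multipole method (Greengard and Rokhlin, 1987) and of well-separated pairs (Callahan and Kosaraju, 1995).

**Theorem 1.** *The matrices $\mathbf A$ and $\mathbf B$ can be computed deterministically in time $n^2L^C(2+L/q)^{Cq}$.*

When $L=O(\log n)$, this time is $n^{2+o(1)}$ for all $q=o(\log n)$. In that range, the angle matrix has the same exponent as the kernel matrices of Liu et al. (2026).

The bound becomes useless for large $q$. Indeed, Alman et al. (2020) give evidence that, for many kernels, accurate summation in high dimension needs essentially quadratic time. This suggests a cost of $n^2$ for each of the $n$ rows. The next section does better by treating all rows together.

## 4 Angle matrix via matrix multiplication

### 4.1 Methodology

By (2), any polynomial in $\cos\theta_{ijk}$ is a sum of terms of the form $F_{ij}G_{ik}H_{kj}$. Summing such a term over $k$ takes one matrix product.

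However, $\arccos$ has square-root singularities at $\pm1$, so uniform accuracy $2^{-L}$ requires a degree of order $2^L$. The difficulty comes from nearly collinear triples, which may number of order $n^3$ and occur at many scales. A polynomial of low degree suffices once the order of magnitude of $\sin\theta_{ijk}$ is known. We thus need to group the triangles by area, without listing them, in a way that suits matrix multiplication.

A *block* is a nonempty set of triples

$$
E\times K=\{(i,j,k):(i,j)\in E,\ k\in K\},
$$

stored as the two lists $E$ and $K$. Let $I$ and $J$ be the sets of first and second entries of the pairs in $E$. The *faces* of the block are $I\times J$, $I\times K$ and $J\times K$. A family of blocks has *load* at most $M$ if, for each of the three kinds of face, every pair of indices lies in that face of at most $M$ blocks. The faces then have total size at most $3Mn^2$.

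**Theorem 2.** *For every $\varepsilon>0$, there are a constant $C_\varepsilon$ and a randomized algorithm with running time $(n^2+nq)L^{C_\varepsilon}$ that does the following with probability $1-O(n^{-2})$. It partitions the proper triples into blocks, with load at most $L^{C_\varepsilon}$. For each block, it returns a number $\alpha\ge0$ such that*

$$
\alpha\le S_{ijk}\le288\,L\,n^{\varepsilon}\alpha\qquad\text{for all }(i,j,k)\text{ in the block.}
$$

Theorem 2 is an analogue, for triangles, of the well-separated pair decomposition, and it has no exponential dependence on $q$. We prove it first in the plane, using a dyadic family of lines similar to that of Brandt and Dym (1999). We then use a bounded number of random planar projections. The idea of accepting distortion $n^\varepsilon$ in exchange for bounded dimension comes from Matoušek (1990); see Zouzias (2010) for volumes.

The projections only decide which polynomial is used for which triple. The polynomials are evaluated on the original distances, so the distortion affects the running time but not the accuracy.

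### 4.2 Computational properties

We use one standard fact (Bürgisser et al., 1997, Chapter 15). The exponent $\omega$ is the same over $\mathbb Q$ and $\mathbb C$, and for each $\tau>\omega$, a recursive bilinear algorithm multiplies $s\times s$ matrices of $b$-bit integers in time $O(s^\tau b^C)$.

**Theorem 3.** *For every $\varepsilon>0$, there are a constant $C_\varepsilon$ and a randomized algorithm that computes $\mathbf A$ and $\mathbf B$, with probability $1-O(n^{-2})$, in time*

$$
(n+q)\,n^{\omega-1+\varepsilon}L^{C_\varepsilon}.
$$

For $q\le n$ and $L=n^{o(1)}$, the time is $O(n^{2.372})$. The probability refers only to the internal randomness of the algorithm, and the guarantee holds for every data set.

### 4.3 Connections to other computational problems

We now show what faster algorithms would imply. Say that an algorithm has *exponent* $\gamma\ge1$ if it runs in time $n^\gamma L^{O(1)}$ and succeeds with probability at least $2/3$.

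**Theorem 4.**

(i) *If $\mathbf A$ can be computed with exponent $\gamma$ for $q\le n$, then $N\times N$ matrices of $O(\log N)$-bit integers can be multiplied in time $N^{\gamma+o(1)}$.*

(ii) *If $\widehat{\boldsymbol\Lambda}_{\rm PR}$ can be computed with exponent $\gamma$ for $p=1$ and $q\le3\log_2n$, then the cuts of each size in a graph on $v$ vertices can be counted in time $2^{\gamma v/3}v^{O(1)}$.*

(iii) *If $\widehat{\boldsymbol\Lambda}_{\rm PR}$ can be computed with exponent $\gamma$ for $p=1$ and $q=2$, then the solutions of $a_i+b_j+c_k=0$ in three lists of $N$ integers of $O(\log N)$ bits can be counted in time $N^{\gamma+o(1)}$.*

(iv) *Define angles in a finite metric space by the cosine formula in (2). If $\mathbf A$ can be computed with exponent $\gamma$ for all metrics with $L$-bit integer distances, then the min-plus product $\min_k(F_{ik}+G_{kj})$ of $N\times N$ matrices of $O(\log N)$-bit integers can be found in time $N^{\gamma+o(1)}$.*

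Theorem 3 uses multiplication as a black box. Together with part (i), it shows that the angle matrix and integer matrix multiplication have the same optimal exponent.

Part (ii) concerns a single number and a response of logarithmic dimension. Even there, an exponent below $\omega$ would improve the $2^{\omega v/3}$ bound of Williams (2005) for the maximum cut. That reduction uses $L=O(\log^2n)$. At this precision, Theorem 1 gives time $n^{2+o(1)}$ for $q=o(\log n/\log\log n)$, so the two ranges of $q$ nearly meet.

Part (iii) says that the bivariate statistic is 3SUM-hard in the sense of Gajentaan and Overmars (1995). Part (iv) explains why our proof uses Euclidean geometry beyond the cosine formula: an argument valid for all metrics would also compute min-plus products in matrix multiplication time.

## 5 ICVI matrix and related statistics

With $\widehat{\boldsymbol\Sigma}$ the sample covariance matrix of $\mathbf X$, the projection-based ICVI matrix is

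$$
\widehat{\boldsymbol\Lambda}_{\rm V.PR}=-\frac1{n^3}\sum_{i,j}A_{ij}(\mathbf Z_i\mathbf Z_i^\top-\widehat{\boldsymbol\Sigma})(\mathbf Z_j\mathbf Z_j^\top-\widehat{\boldsymbol\Sigma}).
$$

Next, let $\mathbf Y_1',\dots,\mathbf Y_n'\in\mathbb R^q$ be a second sample, with angles $\theta'_{ijk}$ and sums $B'_{ij}$. Expanding the double centering in the squared sample projection covariance of Zhu et al. (2017) gives

$$
\frac1{n^3}\sum_i\Big\{\sum_{j,k}\theta_{ijk}\theta'_{ijk}-\frac2n\sum_jB_{ij}B'_{ij}+\frac1{n^2}\sum_jB_{ij}\sum_jB'_{ij}\Big\}. \tag{3}
$$

**Theorem 5.** *For $p\le n$, both $\widehat{\boldsymbol\Lambda}_{\rm PR}$ and $\widehat{\boldsymbol\Lambda}_{\rm V.PR}$ can be computed within the bound of Theorem 3, or within that of Theorem 1 plus $n^2pL^C$. The statistic (3) can be computed within either bound, with larger constants.*

The statistic of Escanciano (2006) is a quadratic form in $\mathbf A$, apart from terms of quadratic cost. The statistic of Kim et al. (2020) is obtained from the angle matrices of the pooled sample and of the two separate samples. The same bounds therefore hold for both.

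## 6 Discussion

The cubic cost of the projection-based matrices is not intrinsic. The exponent of the angle matrix is two for responses of low dimension, and it equals that of matrix multiplication in general.

Proposition 2 is simple to implement. Theorem 3 is an asymptotic result with large constants, and we have not run numerical experiments. When only a few digits are needed, sampling projection directions may well be faster. Theorem 4 consists of reductions and does not give unconditional lower bounds. We do not know whether Theorem 3 can be made deterministic.

## Appendix: Proofs

**Proof of Proposition 1.** The case $\mathbf Y_i=\mathbf Y_j$ is immediate. Otherwise, $\theta_{kij}+\theta_{ijk}+\theta_{jik}=\pi$ for every proper triple, including collinear ones. All three angles vanish if $\mathbf Y_k\in\{\mathbf Y_i,\mathbf Y_j\}$. Sum over $k$. ∎

**Proof of Proposition 2.** Fix $i$. For $\mathbf Y_k\ne\mathbf Y_i$, let $\phi_k\in[0,2\pi)$ be the polar angle of $\mathbf Y_k-\mathbf Y_i$. Sort all the numbers $\phi_k-2\pi,\ \phi_k,\ \phi_k+2\pi$, and store their cumulative sums.

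For $\mathbf Y_j\ne\mathbf Y_i$, each such $k$ has exactly one representative $\psi$ in $(\phi_j-\pi,\phi_j+\pi]$, and $\theta_{ijk}=|\psi-\phi_j|$. Hence three binary searches give $B_{ij}$. Now apply Proposition 1. ∎

**Proof of Theorem 1.** Fix $i$ and discard the points equal to $\mathbf Y_i$. Put

$$
\mathbf u_j=\frac{\mathbf Y_j-\mathbf Y_i}{\sqrt{D_{ij}}},\qquad \delta_{jk}=\min_\pm\|\mathbf u_j\pm\mathbf u_k\|.
$$

Since $2\sin\theta_{ijk}=\|\mathbf u_j-\mathbf u_k\|\,\|\mathbf u_j+\mathbf u_k\|$, we have $\delta_{jk}/\sqrt2\le\sin\theta_{ijk}\le\delta_{jk}$.

Consider the half-open dyadic cubes of side $2,1,\frac12,\dots$ that contain some $\mathbf u_j$. Stop when their diameter $\eta$ satisfies $3\eta<2^{-4L}$, which takes $O(L)$ levels. Membership in a cube is decided exactly by comparing squares.

Call two cubes of the same level *near* if their centers satisfy $\min_\pm\|\mathbf c\pm\mathbf c'\|\le2\eta$. All pairs are near at the top level. Recursively replace each near pair by the pairs of its children, and retain the pairs that are not near or have reached the last level. This partitions the index pairs $(j,k)$ into products $J\times K$ of two types.

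- If the cubes are not near, their parents were, so $\eta<\delta_{jk}\le6\eta$.
- If the cubes are near at the last level, then $\sin\theta_{ijk}\le3\eta<2^{-4L}$, so $\sin\theta_{ijk}=0$.

A ball of radius $r$ has volume at most $(2\pi er^2/q)^{q/2}$, and a cube has volume $(\eta^2/q)^{q/2}$. Each cube is therefore near at most $2^{Cq}$ others. It follows that each index occurs in at most $CL2^{Cq}$ of the pairs of cubes examined.

On each retained product, Lemma A.1 below gives a polynomial $P$ of degree $\ell=O(L)$ with $|P(\mathbf u_j^\top\mathbf u_k)-\theta_{ijk}|\le2^{-4L}$. In multi-index notation,

$$
\sum_{k\in K}P(\mathbf u_j^\top\mathbf u_k)=\sum_{|\mu|\le\ell}c_\mu\mathbf u_j^\mu\sum_{k\in K}\mathbf u_k^\mu .
$$

There are $\binom{q+\ell}{q}\le(2+L/q)^{Cq}$ terms, and the inner sums are shared by all $j\in J$. Each coefficient has magnitude at most $2^{L^{C}}$, so $L^{O(1)}$ bits of working precision suffice. Summing the costs over the products and over $i$ gives the stated time. The errors add up to $O(n2^{-4L})$ per entry of $\mathbf B$, and Proposition 1 gives $\mathbf A$. ∎

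**Lemma A.1.** *Let $\beta>0$ be a rational number with $O(L)$ bits, and let $R\ge2$ be an integer. In time $(RL)^C$, one can find a rational polynomial $P$ of degree $O(RL)$ such that $|P(\cos\theta)-\theta|\le2^{-4L}$ whenever $\theta\in[0,\pi]$ and*

$$
\max(\beta,2^{-8L})\le\sin^2\theta\le R\beta .
$$

*For $\sin\theta=0$, a polynomial of degree one suffices.*

**Proof.** Write $x=\cos\theta$ and $z=1-x^2$. If $z=0$, then $\theta=\pi(1-x)/2$.

Otherwise, we may assume that the stated range is nonempty. Let $\sigma=4^{-s}$ be the smallest power of four that is at least $\min(1,R\beta)$. Then $0\le s\le4L$ and $\sigma/(4R)\le z\le\sigma$.

If $\sigma=1$, use $\theta=\pi/2-\arcsin x$. The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$, and $x^2\le1-1/(4R)$. So $O(RL)$ terms suffice.

If $\sigma\le1/4$, use the following identity, which holds for both signs of $x$:

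$$
\theta=\frac\pi2-\frac{\pi x}{2\sqrt{1-z}}+x\sqrt z\;\frac{\arcsin\sqrt z}{\sqrt{z(1-z)}} .
$$

Substitute the expansions

$$
\frac1{\sqrt{1-z}}=\sum_{r\ge0}\binom{2r}r\frac{z^r}{4^r},\qquad
\frac{\arcsin\sqrt z}{\sqrt{z(1-z)}}=\sum_{r\ge0}\frac{4^rz^r}{(2r+1)\binom{2r}r},
$$

$$
\sqrt z=2^{-s}\sum_{r\ge0}\binom{1/2}{r}\Big(\frac z\sigma-1\Big)^r .
$$

The first two series have coefficients in $[0,1]$, and $z\le1/4$. In the third, the binomial coefficients have absolute sum two, and $|z/\sigma-1|\le1-1/(4R)$. All partial sums are bounded by two, so truncation after $O(RL)$ terms gives the required accuracy. In every case, replace $\pi$ by an approximation with $O(L)$ bits. ∎

**Proof of Theorem 2.** Let $m=\lceil5/\varepsilon\rceil$. Implicit constants in this proof may depend on $m$.

*Step 1: Random projections.* Let $\mathbf G_1,\dots,\mathbf G_m$ be independent $2\times q$ standard Gaussian matrices. By rotational invariance, $\mathbf G_r$ multiplies the area of a given triangle by a variable distributed as $|g_1g_4-g_2g_3|$, where the $g$'s are independent standard normal. The determinant has characteristic function $1/(1+t^2)$, so its absolute value is standard exponential.

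The largest of the $m$ multipliers is below $n^{-\varepsilon}$ with probability at most $n^{-5}$. It is above $5L$ with probability at most $mn^{-5}$. Also, $\operatorname{pr}(\|\mathbf G_r\mathbf u\|<n^{-2})\le n^{-4}$ whenever $\|\mathbf u\|\ge1$. By union bounds, the following hold together with probability $1-O(n^{-2})$:

- For every triangle of positive area, the largest multiplier lies in $[n^{-\varepsilon},5L]$.
- Under each $\mathbf G_r$, distinct responses have images at least $n^{-2}$ apart.
- All entries of the $\mathbf G_r$ have magnitude at most $2^L$.

Round the entries down to multiples of $2^{-20L}$. Each rounded entry can be sampled with negligible total variation error in time $L^C$. Rounding changes each coordinate of a projected difference by at most $2^{-18L}$, and each projected double area by at most $2^{-13L}$. Since $S_{ijk}$ is either zero or at least one, and linear maps preserve collinearity, the projected double areas satisfy

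$$
\tfrac12n^{-\varepsilon}S_{ijk}\le\max_{r\le m}S^{(r)}_{ijk}\le6L\,S_{ijk}. \tag{A.1}
$$

Distinct points also remain distinct.

*Step 2: Common refinement.* After rescaling, each projected sample has $O(L)$-bit integer coordinates. Apply Lemma A.2 below to each of them, and undo the rescaling. This gives $m$ partitions of load $M=O(L^3)$, on whose blocks $\alpha_r\le S^{(r)}_{ijk}\le24\alpha_r$.

A nonempty intersection of one block from each partition is again a block, namely $(\bigcap_rE_r)\times(\bigcap_rK_r)$. Its faces lie in the intersections of the corresponding faces, so the common refinement has load at most $M^m$. By (A.1), the number $\alpha=\max_r\alpha_r/(6L)$ has the stated property.

*Step 3: Listing the blocks.* For each pair $(i,j)$, list the at most $M^m$ tuples of blocks with $(i,j)\in\bigcap_rE_r$. For each pair $(i,k)$, list the at most $M^m$ tuples with $(i,k)\in\bigcap_r(I_r\times K_r)$. Sort both lists by tuple. The first list gives $\bigcap_rE_r$. When this set is nonempty, so is $\bigcap_rI_r$, and the second list then gives exactly $\bigcap_rK_r$. The time is $n^2M^mL^{O(1)}$, in addition to $nqL^{O(1)}$ for the projections. ∎

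**Lemma A.2.** *Let $q=2$. In time $n^2L^C$, one can partition the proper triples into blocks with load $O(L^3)$, and find for each block a number $\alpha\ge0$ such that $\alpha\le S_{ijk}\le24\alpha$ on that block.*

**Proof.** Write the points as $(t_i,y_i)$. Replacing $t_i$ by $2^{L+1}t_i+y_i$ multiplies all areas by the same factor. We may therefore assume that distinct points have distinct first coordinates, and that all coordinates have $O(L)$ bits.

*Step 1: Separating the first coordinates.* For distinct reals $s,s'$, let $w(s,s')$ be the largest integer power of two, $w$, such that $|\lfloor s/w\rfloor-\lfloor s'/w\rfloor|\ge2$. This is the usual Whitney scale, and

$$
w(s,s')<|s-s'|<4w(s,s'). \tag{A.2}
$$

It is unchanged when $s$ and $s'$ move within their half-open dyadic intervals of length $w(s,s')$.

For distinct $s_1,s_2,s_3$, put $w_1=w(s_2,s_3)$, $w_2=w(s_1,s_3)$ and $w_3=w(s_1,s_2)$. Let $T_a$ be the dyadic interval of length $\min_{b\ne a}w_b$ that contains $s_a$. Every triple in $T_1\times T_2\times T_3$ yields the same scales and the same intervals. These products, which we call *cells*, therefore partition the triples of distinct reals. We keep only the cells that contain a data triple, so each scale has $O(L)$ possible values.

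Given $s_1,s_2,w_1,w_2$, the intervals $T_1$ and $T_2$ are determined. The interval $T_3$ lies within four times its own length of $s_1$ or $s_2$, which leaves $O(1)$ choices. By symmetry, fixing any two coordinates leaves $O(L^2)$ cells.

*Step 2: A norm on lines.* Fix a cell. For an affine function $f$, define

$$
\|f\|=\max_{a=1,2,3}\ w_a\sup_{s\in T_a}|f(s)|.
$$

We claim that for $a\ne b$ and any $s_a\in T_a$, $s_b\in T_b$,

$$
\|f\|\le36\max\{w_a|f(s_a)|,\ w_b|f(s_b)|\}. \tag{A.3}
$$

Denote the maximum on the right by $\mu$, and let $c$ be the remaining index. Every affine function satisfies

$$
(s_3-s_2)f(s_1)+(s_1-s_3)f(s_2)+(s_2-s_1)f(s_3)=0 .
$$

With (A.2), this gives $w_c|f|\le8\mu$ throughout $T_c$. Applying the identity again, with $s_b$ and a point of $T_c$, gives $w_a|f|\le4(\mu+8\mu)$ throughout $T_a$. The same holds on $T_b$, which proves (A.3).

Identify $f$ with the point $\Phi(f)=(w_1f(\tau_1),w_2f(\tau_2))$, where $\tau_a$ is the left endpoint of $T_a$. By (A.3),

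$$
|\Phi(f)|_\infty\le\|f\|\le36\,|\Phi(f)|_\infty. \tag{A.4}
$$

*Step 3: The blocks.* Let $f_{ij}$ be the affine function whose graph passes through points $i$ and $j$. For a dyadic square $Q$ of side $\eta$, let $f_Q$ be the function for which $\Phi(f_Q)$ is the center of $Q$. Set

$$
E(Q)=\{(i,j):t_i\in T_1,\ t_j\in T_2,\ \Phi(f_{ij})\in Q\},
$$

$$
V_a(Q)=\{k:t_k\in T_a,\ w_a|y_k-f_Q(t_k)|\le36\eta\}.
$$

Let $\eta$ decrease from a power of two that bounds all the $S_{ijk}$ down to $2^{-8}$. This gives $O(L)$ levels. We use only squares with $E(Q)\ne\emptyset$, and write $Q^+$ for the parent of $Q$.

By (A.4), $\|f_{ij}-f_Q\|\le18\eta$ for $(i,j)\in E(Q)$, and $\|f_Q-f_{Q^+}\|\le18\eta$. Hence

$$
E(Q)\subseteq V_1(Q)\times V_2(Q),\qquad V_a(Q)\subseteq V_a(Q^+). \tag{A.5}
$$

Put $r_{ijk}=w_3|y_k-f_{ij}(t_k)|$. Since $S_{ijk}=|t_i-t_j|\,|y_k-f_{ij}(t_k)|$, (A.2) gives $r_{ijk}\le S_{ijk}\le4r_{ijk}$. In particular, at the top level $V_3(Q)$ contains every $k$ with $t_k\in T_3$.

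For fixed $(i,j)$, the squares containing $\Phi(f_{ij})$ give a decreasing chain of sets $V_3(Q)$. The triples of the cell are therefore partitioned by the nonempty sets of the following two forms.

- $E(Q)\times\{V_3(Q^+)\setminus V_3(Q)\}$, for $Q$ below the top level. Here $36\eta-18\eta<r_{ijk}\le72\eta+36\eta$, so $18\eta<S_{ijk}\le432\eta$. Take $\alpha=18\eta$.
- $E(Q)\times V_3(Q)$, for $Q$ at the last level. Here $S_{ijk}\le4\cdot54\eta<1$, so the integer $S_{ijk}$ is zero. Take $\alpha=0$.

*Step 4: Load and time.* Suppose $(k,l)\in V_a(Q)\times V_b(Q)$ with $a\ne b$. Applying (A.3) at $t_k$ and $t_l$ gives $\|f_{kl}-f_Q\|\le36^2\eta$. By (A.4), only $O(1)$ squares of each level can satisfy this. With $O(L)$ levels and $O(L^2)$ cells, each pair lies in $O(L^3)$ of the sets $V_a(Q)\times V_b(Q)$. By (A.5), each face of a block lies in such a set for $Q^+$, and each parent accounts for at most eight blocks. So the load is $O(L^3)$.

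To build the blocks, list the $O(L^2)$ cells for each pair $(i,j)$ as in Step 1, and sort the pairs by cell. Then descend through the squares, splitting $E(Q)$ among the children and filtering $V_3(Q)$. The work at $Q$ is $(|E(Q)|+|V_3(Q)|)L^C$. Since $V_1(Q)\ne\emptyset$,

$$
|E(Q)|+|V_3(Q)|\le|V_1(Q)|\,|V_2(Q)|+|V_1(Q)|\,|V_3(Q)| .
$$

By the preceding count, the right side sums to $O(n^2L^3)$ over all cells and squares. ∎

**Proof of Theorem 3.** Fix $\tau=\omega+\varepsilon/2$. The Gram matrix of the responses, and hence all $D_{ij}$, can be found exactly by $\lceil q/n\rceil$ square products. Apply Theorem 2 with a parameter $\varepsilon'$ to be chosen below.

Fix a block $E\times K$ and one of the $O(L^2)$ pairs of integers $(e,e')$ describing the conditions

$$
2^e\le D_{ij}<2^{e+1},\qquad 2^{e'}\le D_{ik}<2^{e'+1}. \tag{A.6}
$$

Consider the triples of the block that satisfy (A.6). If $\alpha=0$, all of them have $\sin\theta_{ijk}=0$. Otherwise, (2) places $\sin^2\theta_{ijk}$ in a known interval $[\beta,R\beta]$ with $R=O(L^2n^{2\varepsilon'})$. Let $P$ be the polynomial from Lemma A.1, of degree $\ell=O(RL)$.

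By (2) and the multinomial theorem, $P(\cos\theta_{ijk})$ is a linear combination of $O(\ell^3)$ monomials

$$
D_{ij}^{a/2}D_{ik}^{b/2}D_{jk}^{c},\qquad |a|,|b|\le\ell,\quad0\le c\le\ell .
$$

Absorb the two indicators in (A.6) into the first two factors. Each term then has the form $F_{ij}G_{ik}H_{kj}$. Its sum over $k\in K$ is obtained, for all $(i,j)\in E$ at once, by multiplying an $|I|\times|K|$ matrix by a $|K|\times|J|$ matrix and keeping the entries in $E$.

All coefficients and factors have magnitude at most $2^{(RL)^C}$. Rounding them to $(RL)^{O(1)}$ binary places therefore adds an error of at most $2^{-4L}$ per triple, regardless of cancellation. The matrix products are then carried out exactly, on scaled integers. Each proper triple is counted once and the other triples contribute zero. Hence each $B_{ij}$ has error at most $2n2^{-4L}$, and Proposition 1 gives $\mathbf A$.

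To bound the time, let $s=\min(|I|,|J|,|K|)$. Cutting the matrices into $s\times s$ pieces, one product costs

$$
|I|\,|J|\,|K|\,s^{\tau-3}(RL)^{O(1)}\le\big(|I||J|+|I||K|+|J||K|\big)\,n^{\tau-2}(RL)^{O(1)} .
$$

By the load bound, the sum over all blocks, all pairs $(e,e')$ and all monomials is at most $n^{\tau+C\varepsilon'}L^{C_{\varepsilon'}+C}$. The constant $C$ does not depend on $\varepsilon'$, so we may take $\varepsilon'=\varepsilon/(2C)$. ∎

**Proof of Theorem 4.** Repeating each call and taking medians makes all calls succeed with high probability. In parts (i) and (iv), the output size forces $\gamma\ge2$.

Parts (i)–(iii) share one construction, a vector version of the collinearity reduction of Gajentaan and Overmars (1995). Let $\mathbf a_i,\mathbf b_j,\mathbf c_k\in\mathbb Z^{q-1}$, for $1\le i,j,k\le N$, have norms at most $U$. For a large integer $h$, take the $n=3N$ responses

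$$
(-2h,2\mathbf a_i),\qquad(2h,2\mathbf b_j),\qquad(0,-\mathbf c_k),
$$

with scalar predictors $1$, $-1$ and $0$, respectively.

The map $\mathbf u\mapsto(1,\mathbf u)/\sqrt{1+\|\mathbf u\|^2}$ sends segments to shortest arcs of the sphere. Its differential has singular values in $[(1+\|\mathbf u\|^2)^{-1},1]$. Hence, for $\|\mathbf u\|,\|\mathbf v\|\le\rho$,

$$
0\le\|\mathbf u-\mathbf v\|-\operatorname{ang}\{(1,\mathbf u),(1,\mathbf v)\}\le2\rho^3 .
$$

Consider angles whose vertex is the $k$th point of the third group. Up to $O(U^3/h^3)$, the angle between points of the first and second groups is $\pi-\|\mathbf a_i+\mathbf b_j+\mathbf c_k\|/h$. To the same accuracy, the angles within those groups are $\|\mathbf a_i-\mathbf a_{i'}\|/h$ and $\|\mathbf b_j-\mathbf b_{j'}\|/h$. It follows that

$$
hA_{i,N+j}=\kappa_{ij}-\sum_k\|\mathbf a_i+\mathbf b_j+\mathbf c_k\|+O(NU^3/h^2), \tag{A.7}
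$$

$$
hn^3\widehat{\boldsymbol\Lambda}_{\rm PR}=\kappa-2\sum_{i,j,k}\|\mathbf a_i+\mathbf b_j+\mathbf c_k\|+O(N^3U^3/h^2), \tag{A.8}
$$

where $\kappa_{ij}$ and $\kappa$ do not depend on the $\mathbf c_k$. Two calls thus give the change in these sums between two choices of the $\mathbf c_k$. Accuracy $2^{-b}$ requires only $L=O(b+\log(NUq))$.

(i) By binary expansion and rank-one corrections, it suffices to multiply matrices $\mathbf F,\mathbf G$ with entries $\pm1$. Take $\mathbf a_i=(\mathbf e_i,\mathbf 0)$, $\mathbf b_j=(\mathbf 0,\mathbf e_j)$ and $\mathbf c_k=(\mathbf F_{\cdot k},\mathbf G_{k\cdot})$, so that $q=2N+1\le n$. Then

$$
\|\mathbf a_i+\mathbf b_j+\mathbf c_k\|=\sqrt{2N+2+2F_{ik}+2G_{kj}}=\lambda_0+\lambda_1(F_{ik}+G_{kj})+\lambda_2F_{ik}G_{kj}.
$$

The coefficients depend only on $N$, and

$$
\lambda_2=\tfrac14\big(\sqrt{2N+6}-2\sqrt{2N+2}+\sqrt{2N-2}\big)
$$

has magnitude of order $N^{-3/2}$. Compare (A.7) with its value at $\mathbf c_k=\mathbf 0$, subtract the contributions of $\lambda_0$ and $\lambda_1$, divide by $\lambda_2$, and round. This gives $\mathbf{FG}$, with $L=O(\log N)$.

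(ii) As in Williams (2005), split the vertices into three equal groups, adding isolated vertices if necessary. Put $N=2^{v/3}$, and let the graph have $M$ edges. Factor its Laplacian as $\mathbf W^\top\mathbf W$ with $\mathbf W$ square. The cut defined by $\mathbf x\in\{0,1\}^v$ then has size $\|\mathbf W\mathbf x\|^2$.

Let $\mathbf a_i$, $\mathbf b_j$ and $\mathbf c_k$ run through the vectors $\mathbf W\mathbf x$ with $\mathbf x$ supported on the first, second and third group, respectively. Append a coordinate equal to $\sqrt t$ for the $\mathbf c_k$ and zero for the others. Then $q=v+2\le3\log_2n$. The sum in (A.8) becomes

$$
\Psi(t)=\sum_{r=0}^MN_r\sqrt{t+r},
$$

where $N_r$ counts the vectors $\mathbf x$ with cut size $r$. Round all coordinates to $O(M+v)$ binary places and rescale. Then $M+2$ calls with $L=O(M+v)$ give the differences $\Psi(t+1)-\Psi(t)$, for $t=0,\dots,M$, to any prescribed accuracy $2^{-C(M+v)}$.

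These differences form a linear system for $(N_r)$ with matrix entries

$$
\sqrt{t+r+1}-\sqrt{t+r}=\int_0^1x^{t+r}\,\frac{1-x}{2\sqrt\pi\,x\log^{3/2}(1/x)}\,dx .
$$

The weight is positive and continuous on $(0,1)$, and it tends to infinity at both ends. The matrix therefore dominates a fixed positive multiple of the Hilbert matrix, in the positive semidefinite order. The inverse of the Hilbert matrix has entries of size $2^{O(M)}$ (Choi, 1983). Solving the system and rounding thus recovers every $N_r$.

(iii) For an integer $s$, the quantity $|s+1|-2|s|+|s-1|$ equals two if $s=0$ and zero otherwise. Apply (A.8) with $q=2$ to the three lists $(c_k-1)$, $(c_k)$ and $(c_k+1)$, and take the second difference.

(iv) We may assume that the entries lie in $[0,U]$, with $U=N^{O(1)}$. Twice the min-plus product of $\lfloor\mathbf F/2\rfloor$ and $\lfloor\mathbf G/2\rfloor$ underestimates each desired entry by $0$, $1$ or $2$. By recursion, it suffices to solve the following problem $O(\log U)$ times: given a nonnegative integer matrix $\mathbf H$ with all $s_{ijk}=F_{ik}+G_{kj}-H_{ij}\ge0$, decide for each $(i,j)$ whether some $s_{ijk}$ is zero.

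Take three groups of $N$ points, with distance $h$ between distinct points of the same group. Between groups, put

$$
d_{ik}=h+F_{ik},\qquad d_{kj}=h+G_{kj},\qquad d_{ij}=2h+H_{ij}-\xi,
$$

where $\xi\in\{0,(4N)^{-2}\}$. For $h\ge2U+1$ this is a metric, and it can be rescaled to integers. The cosine formula gives

$$
\pi-\theta_{kij}=2\sqrt{(s_{ijk}+\xi)/h}\;\{1+O(U/h)\}.
$$

Take $h$ to be a large power of $N$, and subtract the angle matrix of the first two groups alone. This yields $\sum_k\sqrt{s_{ijk}+\xi}$ to accuracy $N^{-3}$, for both values of $\xi$.

For $\xi=(4N)^{-2}$, the quantity $4N(\sqrt{s+\xi}-\sqrt s)$ equals one at $s=0$ and is at most $1/(8N)$ for $s\ge1$. Rounding its sum over $k$ counts the zeros. ∎

**Proof of Theorem 5.** Replace $L$ by a constant multiple, to absorb the growth of errors in the formulas below. Let $\mathbf Z$ have rows $\mathbf Z_i^\top$, and put $\mathbf V=\mathbf Z^\top\operatorname{diag}(\mathbf A\mathbf 1)\mathbf Z$. With $\circ$ denoting the entrywise product,

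$$
-n^3\widehat{\boldsymbol\Lambda}_{\rm PR}=\mathbf Z^\top\mathbf A\mathbf Z,
$$

$$
-n^3\widehat{\boldsymbol\Lambda}_{\rm V.PR}=\mathbf Z^\top\{\mathbf A\circ(\mathbf Z\mathbf Z^\top)\}\mathbf Z-\mathbf V\widehat{\boldsymbol\Sigma}-\widehat{\boldsymbol\Sigma}\mathbf V+(\mathbf 1^\top\mathbf A\mathbf 1)\widehat{\boldsymbol\Sigma}^2 .
$$

Given $\mathbf A$, these take a bounded number of matrix products. Each costs $n^2pL^C$ by the usual method, or $O(n^{\omega+\varepsilon}L^C)$ by fast multiplication.

For (3), only the sums $\sum_k\theta_{ijk}\theta'_{ijk}$ remain to be computed. In the proof of Theorem 2, take the common refinement of $2m$ planar partitions, $m$ from each sample. It covers exactly the triples that are proper for both samples, and all other triples contribute zero. Impose (A.6) for both samples and multiply the two polynomials. A product of two terms of the form $F_{ij}G_{ik}H_{kj}$ has the same form, so the proof of Theorem 3 applies.

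In the proof of Theorem 1, intersect the two partitions into products $J\times K$ for each $i$. List the intersections by sorting, for each index, the pairs of products in which it occurs. The number of products per index and the number of monomials are at most squared, which changes only the constant $C$. ∎

## References

Alman, J., Chu, T., Schild, A., Song, Z. (2020). Algorithms and hardness for linear algebra on geometric graphs. *Proc. FOCS*.

Alman, J., Duan, R., Vassilevska Williams, V., Xu, Y., Xu, Z., Zhou, R. (2025). More asymmetry yields faster matrix multiplication. *Proc. SODA*.

Brandt, A., Dym, J. (1999). Fast calculation of multiple line integrals. *SIAM J. Sci. Comput.* 20.

Bürgisser, P., Clausen, M., Shokrollahi, M. A. (1997). *Algebraic Complexity Theory*. Springer.

Callahan, P. B., Kosaraju, S. R. (1995). A decomposition of multidimensional point sets with applications to k-nearest-neighbors and n-body potential fields. *J. ACM* 42.

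Choi, M.-D. (1983). Tricks or treats with the Hilbert matrix. *Amer. Math. Monthly* 90.

Escanciano, J. C. (2006). A consistent diagnostic test for regression models using projections. *Econometric Theory* 22.

Gajentaan, A., Overmars, M. H. (1995). On a class of O(n²) problems in computational geometry. *Comput. Geom.* 5.

García-Portugués, E., González-Manteiga, W., Febrero-Bande, M. (2014). A goodness-of-fit test for the functional linear model with scalar response. *J. Comput. Graph. Statist.* 23.

Greengard, L., Rokhlin, V. (1987). A fast algorithm for particle simulations. *J. Comput. Phys.* 73.

Kim, I., Balakrishnan, S., Wasserman, L. (2020). Robust multivariate nonparametric tests via projection averaging. *Ann. Statist.* 48.

Li, B., Wen, S., Zhu, L. (2008). On a projective resampling method for dimension reduction with multivariate responses. *J. Amer. Statist. Assoc.* 103.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* 86.

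Liu, J., Zhang, Y., Li, J. (2026). Sufficient dimension reduction via inverse conditional mean or variance independence. arXiv:2605.07362.

Matoušek, J. (1990). Bi-Lipschitz embeddings into low-dimensional Euclidean spaces. *Comment. Math. Univ. Carolin.* 31.

OpenAI (2026). An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math.

Williams, R. (2005). A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.* 348.

Zhang, Y., Zhu, L. (2024). Projective independence tests in high dimensions: the curses and the cures. *Biometrika* 111.

Zhu, L., Xu, K., Li, R., Zhong, W. (2017). Projection correlation between two random vectors. *Biometrika* 104.

Zhu, L.-P., Zhu, L.-X., Feng, Z.-H. (2010). Dimension reduction in regressions through cumulative slicing estimation. *J. Amer. Statist. Assoc.* 105.

Zouzias, A. (2010). Low dimensional Euclidean volume preserving embeddings. arXiv preprint.
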